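# Moving Particles without conditional sampling: a sharp Poisson bound for every Gaussian rare event, with application in quantile bounds and Designs of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moving Particles algorithm reaches a domain $F$ of probability $p$ after a Poisson number of moves with parameter $\log 1/p$. Each move, however, is an exact conditional simulation, which is itself a rare event problem. We show that for Gaussian inputs the same law bounds the number of *unconditional* samples required, provided samples may be combined.

Draw independent complex Gaussian vectors until some combination of them, with a coefficient vector of norm one, lies in $F$. For every Borel set $F$, in every dimension, the number of unsuccessful draws is stochastically dominated by the Poisson law with parameter $\log 1/p$. Equality holds for the complement of a cylinder. For real inputs the sharp bound is a $\chi^2$ law, and a pair of samples plays the part of one move. This is an isoperimetric inequality for the Gaussian measure, and we prove it by heat flow.

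For a linear solver followed by an arbitrary failure criterion, we deduce confidence bounds on extreme quantiles from about $2\log 1/p$ parallel runs, and the exact minimax cost of finding a failing point.

**Keywords:** Rare event simulation, Multilevel Splitting, Gaussian isoperimetry, Random sections, Tolerance limits

## 1. Introduction

**Context.** Let $X$ be a standard Gaussian vector with law $\mu$, let $g$ be a limit-state function, and let $F=\{g>q\}$ be the failure domain, with $\mu(F)=p$ very small. Naive Monte-Carlo needs about $1/p$ samples to exhibit a failing point. It needs as many to certify that the failure probability is below $p$ [17].

**Multilevel Splitting algorithms.** Splitting methods [1] approach $F$ through the level sets of $g$. Building on Guyader *et al.* [7], Walter [16] considered a particle that is repeatedly redrawn from $\mu$ conditioned on exceeding its current level. He showed that its number of moves before entering $F$ is Poisson with parameter $\log 1/p$, whatever the dimension and the shape of $F$.

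In practice the conditional draws are replaced by Markov chains or surrogate models. The law then fails in general, and a chain can overlook a failure mode altogether. We ask how much of this universal law survives without conditional simulation.

**Random sections.** The Gaussian kernel of [16] proposes $(x+\sigma W)/\sqrt{1+\sigma^2}$ with a fresh Gaussian vector $W$. Every state that it can reach from Gaussian draws $X_1,\dots,X_m$ therefore belongs to

$$E_m=\Big\{\sum_{i=1}^m\theta_iX_i\ :\ \sum_{i=1}^m|\theta_i|^2=1\Big\}.$$

The case $m=2$ underlies elliptical slice sampling [13], which has been combined with splitting in [5]. Random subspaces are used to optimise functions of low effective dimension [4]. Ghazi *et al.* [6] restrict low-degree polynomials to $E_m$ to reduce their dimension. For arbitrary sets, Klartag and Regev [9] showed that a random subspace of half the ambient dimension $d$ nearly preserves spherical measures as small as $\exp(-cd^{1/3})$. These results do not determine how many samples are needed for $E_m$ to meet $F$.

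**Gaussian isoperimetry.** The closest result is Neeman's extension [14] of Borell's inequality [3]. If standard Gaussian vectors have nonnegative scalar correlations, parallel half-spaces maximise the probability that they all lie in sets of prescribed measures. Restricted to nonnegative coefficients $\theta_i$, this shows that about $4\log 1/p$ real samples suffice.

On the whole sphere of coefficients, correlations take both signs and half-spaces are no longer extremal. The problem becomes one about symmetric sets. Among such sets, slabs are known to be extremal for dilations under a convexity assumption [10]. They are not extremal for perimeter: at measure $1/2$, a high-dimensional ball has a smaller one.

**Main results.** We prove that, among all Borel sets of given measure, the slab is the most likely to contain $E_m$. In the complex case the cylinder takes its place (Theorem 1). This has four consequences.

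1. The Poisson law of [16] is exactly the worst-case law of the number of unconditional complex samples (Corollary 1).
2. With the same probability bound, $E_m$ contains an exact sample of $\mu(\cdot\mid F)$ (Theorem 2).
3. The supremum of $g$ on $E_m$ is a confidence bound for an extreme quantile, for every measurable $g$ (Proposition 1).
4. For a linear solver, independent Gaussian runs are minimax optimal among all adaptive designs, for every $m$ and $p$ (Theorem 3).

## 2. Getting into the failure domain

### 2.1 Setting

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and put $\nu=1/2$ or $\nu=1$ respectively. Let $\mu$ be the standard Gaussian measure on $\mathbb K^d$; a complex coordinate has second moment one. The coefficients $\theta_i$ defining $E_m$ are taken in $\mathbb K$. Complex inputs arise, for instance, as spectral coefficients of stationary loads.

Write $\Gamma_\kappa$ for a Gamma variable with shape $\kappa$ and scale one. For $0<p<1$, define

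$$\pi_m(p)=\mathrm P[\Gamma_{m\nu}>B],\qquad\text{where }\ \mathrm P[\Gamma_\nu>B]=p,$$

and extend $\pi_m$ to $[0,1]$ by continuity. Explicitly,

$$\pi_m(p)=p\sum_{j=0}^{m-1}\frac{(\log 1/p)^j}{j!}\quad(\mathbb K=\mathbb C),\qquad\quad \pi_m(p)=\mathrm P[\chi^2_m>b^2]\quad(\mathbb K=\mathbb R),$$

where $b$ is defined by $\mathrm P[|\mathcal N(0,1)|>b]=p$.

### 2.2 Move of one particle

**Algorithm 1 (Move without conditional sampling).** For $m=1,2,\dots$:

- Draw $X_m\sim\mu$, independently of the past.
- Raise the level to $q_m=\sup_{E_m}g$.
- Stop if $q_m>q$, and set $M=m$.

The sets $E_m$ increase, and $M$ is the first index at which $E_m$ meets $F$. The event $\{E_m\cap F\neq\emptyset\}$ is the projection of a Borel set, so it is measurable for the completed measure.

**Theorem 1.** *For all $d,m\ge1$ and every Borel set $F\subset\mathbb K^d$,*

$$\mathrm P[E_m\cap F\ne\emptyset]\ \ge\ \pi_m(\mu(F)).$$

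*Equality holds for all $m$ when $F=\{x:|x_1|>r\}$.*

Call a *move* one complex sample, or one pair of real samples. The number of unsuccessful moves is $K=M-1$ in the complex case and $K=\lceil M/2\rceil-1$ in the real case.

**Corollary 1.** *If $\mu(F)=p$, then $K$ is stochastically dominated by the Poisson law with parameter $\log 1/p$. In the complex case this law is attained. In the real case the exact worst case is the Poisson law with parameter $b^2/2\le\log 1/p$.*

In particular, $\mathrm E[M]\le1+\log 1/p$ for complex inputs and $\mathrm E[M]\le 2+2\log 1/p$ for real ones.

**Corollary 2.** *Let a Borel set of lines through the origin of $\mathbb K^d$ have uniform measure $p$. A uniformly random subspace of dimension $m\le d$ contains one of these lines with probability at least $\pi_m(p)$. No larger bound holds for all $d$.*

For example, a random line in complex projective space meets any set of measure $p$ with probability at least $p(1+\log 1/p)$.

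### 2.3 Exact conditional samples

The ideal particle of [16] enters $F$ with law $\mu(\cdot\mid F)$. This property can also be recovered, with no loss in the bound.

**Theorem 2.** *Fix $m$ and a probability measure $\eta$ on $\mathbb K^d$. There is a coupling of $(X_1,\dots,X_m)$ with a vector $Y\sim\eta$ such that*

$$\mathrm P[Y\notin E_m]\le\sup_{C\text{ closed}}\big\{\eta(C)-\pi_m(\mu(C))\big\}.$$

*For $\eta=\mu(\cdot\mid F)$ with $\mu(F)=p$, this gives $\mathrm P[Y\in E_m]\ge\pi_m(p)$.*

This is an existence statement, and the coupling depends on $\eta$. All proofs are in the appendix.

### 2.4 Practical implementation

Theorem 1 counts samples. It also counts expensive runs when

$$g(x)=\Phi(x,Ax),\tag{1}$$

where $A$ is an expensive linear solver and $\Phi$ is a known measurable criterion, such as a stress norm or a fatigue count. The $m$ runs $AX_1,\dots,AX_m$ can be made in parallel, and by superposition they determine $g$ on all of $E_m$.

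What remains is to maximise a known function of $m$ variables. This requires no further run, although its arithmetic cost depends on $\Phi$.

## 3. Application to extreme quantiles and probabilities

### 3.1 Description of the bounds

**Proposition 1.** *For every Borel function $g$ and every $p\in(0,1)$,*

$$\mathrm P\big[\,\mu(g>q_m)\le p\,\big]\ \ge\ \pi_m(p).$$

Thus $q_m$, or any upper bound on it, is an upper confidence bound for the quantile of order $1-p$.

To compare with [16], let $\Lambda(y)=-\log\mu(g>y)$. After $m$ exact conditional draws, the ideal particle has a level whose image by $\Lambda$ is distributed as $\Gamma_m$. Proposition 1 says that after $m$ unconditional complex draws, $\Lambda(q_m)$ stochastically dominates $\Gamma_m$.

**Proposition 2.** *Run Algorithm 1 independently $N\ge2$ times, with counts $K_1,\dots,K_N$, and set*

$$\widehat p=(1-1/N)^{K_1+\dots+K_N}.$$

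*Then $\widehat p$ stochastically dominates the ideal estimator of [7, 16]. In particular $\mathrm E[\widehat p\,]\ge p$.*

These guarantees are one-sided, and they err on the side of safety. No converse holds in general. If $F=\{x_1\in O\}$, with $O\subset\mathbb R$ open, dense and of tiny measure, then $E_2$ meets $F$ almost surely.

### 3.2 Comparison with Monte-Carlo methods

The classical tolerance limit of Wilks [17] is $\max_{i\le m}g(X_i)$, with confidence $1-(1-p)^m$. For real inputs, a model of the form (1) and 95% confidence, the numbers of runs are as follows.

| $p$ | Wilks' limit | Proposition 1 |
|---|---|---|
| $10^{-3}$ | $2995$ | $20$ |
| $10^{-6}$ | $3.0\times10^6$ | $37$ |
| $10^{-9}$ | $3.0\times10^9$ | $54$ |

At any fixed confidence, the last column is equivalent to $2\log 1/p$ as $p\to0$.

## 4. Examples

### 4.1 Watermarking detection

The first test case of [16] is the double cone

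$$F=\{x:\ |\langle u,x\rangle|>q|x|\},\qquad |u|=1.$$

Here $E_m$ meets $F$ exactly when the projection of $u$ on the span of the samples has norm greater than $q$. For $m<d$,

$$\mathrm P[M\le m]=\mathrm P\big[\mathrm{Beta}(m\nu,(d-m)\nu)>q^2\big].\tag{2}$$

The case $m=1$ gives $p$. As $d\to\infty$, this Beta variable multiplied by $d\nu$ converges in law to $\Gamma_{m\nu}$. Hence, at fixed $p$, the probability (2) tends to $\pi_m(p)$. This benchmark is asymptotically a hardest failure domain.

### 4.2 A linear structure under Gaussian loading

Let $g(x)=\max_j|C_jAx|$, where $j$ ranges over finitely many elements and time steps, and $|C_jAx|$ is a von Mises stress. Then $q_m$ is the largest of the operator norms of the matrices $C_j[AX_1,\dots,AX_m]$. It is computed exactly by singular value decompositions, however many failure modes there are.

## 5. Application to the construction of first Designs of Experiments

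### 5.1 Minimax optimality

Take $\mathbb K=\mathbb R$ and a model (1). A *design* knows $d$, $\Phi$, $q$ and $p$, but not $A$. It chooses $x_1,\dots,x_m$, possibly at random and adaptively, and observes $Ax_1,\dots,Ax_m$. The response is then known on the span of these points. The design *succeeds* if this span contains a failing point.

**Theorem 3.** *For all $m\ge1$ and $p\in(0,1)$,*

$$\sup_{\text{designs}}\ \ \inf_{(d,\Phi,q,A):\ \mu(F)=p}\ \mathrm P[\text{success}]=\pi_m(p).$$

*The supremum is attained by $m$ independent Gaussian runs.*

A single parallel round is therefore as good, in the worst case, as any sequential strategy. Allowing a final guess outside the span is worth at most one more run.

The first Design of Experiments proposed in [16] has heuristic size $d+1+N_{\rm fail}\log 1/p$ for $N_{\rm fail}$ failing points. For models (1), repeating Algorithm 1 gives a proved mean size of at most $2N_{\rm fail}(1+\log 1/p)$, with no term in $d$.

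If the solver is a polynomial of degree $D$, its restriction to the span of $m$ samples is interpolated exactly from $\binom{m+D}{D}$ runs. Theorem 1 and Proposition 1 then apply at that cost, again independently of $d$.

### 5.2 Perspectives

Two questions remain open.

- Is the double cone extremal in Corollary 2 for each finite $d$? In the complex case, this would replace the Poisson law by a binomial one.
- For which criteria can the coupling of Theorem 2 be simulated efficiently?

## Appendix

### A. Proof of Theorem 1

The case $m=1$ is immediate, since $X_1\in E_1$. Assume $m\ge2$ and put $n=m\nu$. After rescaling in the real case, every real Gaussian coordinate has variance $1/2$. Set

$$\Psi(a)=1-\pi_m(1-a).$$

This is a continuous increasing bijection of $[0,1]$, and $\Psi(a)\le a$. We prove the following functional inequality.

**Proposition 3.** *If $f:\mathbb K^d\to[\varepsilon,1-\varepsilon]$ is continuous and $\varepsilon>0$, then*

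$$\mathrm E\,\Psi\Big(\min_{E_m}f\Big)\le\Psi\Big(\int f\,d\mu\Big).$$

Heat flow proofs of Gaussian isoperimetric inequalities go back to Bakry and Ledoux [2]. Their use for correlated vectors is developed in [11, 12, 14]. The quotient $\varphi'^2/\varphi''$ that appears below is the one governing convexity of generalised means in [8, Chapter III]. The new ingredient is the functional $U$ of Section A.2.

To see where $U$ comes from, reveal part of the Gaussian noise for the extremal set. The conditional probabilities that one point is safe, and that all of $E_m$ is safe, are then both noncentral $\chi^2$ probabilities. We impose the relation between them on an arbitrary set, and minimise over the radius.

#### A.1 Noncentral Gamma functions

For $\kappa\in\{\nu,n\}$, $B>0$ and real $\zeta$, define

$$S_\kappa(w)=\sum_{j\ge0}\frac{w^j}{j!\,(\kappa)_j},\qquad \rho_\kappa(B,\zeta)=\frac{B^{\kappa-1}e^{-B-\zeta}}{\Gamma(\kappa)},\qquad P_\kappa(B,\zeta)=\int_0^B\rho_\kappa(r,\zeta)S_\kappa(r\zeta)\,dr,$$

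where $(\kappa)_j=\kappa(\kappa+1)\cdots(\kappa+j-1)$. For $z\ge0$,

$$P_\kappa(B,z^2)=\mathrm P\big[|Z+ze_1|^2\le B\big],\tag{3}$$

with $Z$ Gaussian in $\mathbb R^{2\kappa}$. Negative values of $\zeta$ will also be needed.

The series satisfies $wS_\kappa''+\kappa S_\kappa'=S_\kappa$. It follows that

$$\frac{d}{dr}\big[r^\kappa e^{-r}S'_\kappa(r\zeta)\big]=r^{\kappa-1}e^{-r}\big[S_\kappa(r\zeta)-rS_\kappa'(r\zeta)\big],$$

and therefore

$$\partial_BP_\kappa=\rho_\kappa S_\kappa(B\zeta),\qquad\partial_\zeta P_\kappa=-\rho_\kappa B\,S_\kappa'(B\zeta).\tag{4}$$

**Lemma 1.** *There is $w_0<0$ such that $S_\nu'>0$ and $S_\nu''>0$ on $(w_0,\infty)$. For all $B>0$ and $a\in(0,1)$, the equation $P_\nu(B,w/B)=a$ has a unique solution $w=w(B,a)$ in $(w_0,\infty)$. This solution is smooth in $(B,a)$ and strictly decreasing in $a$.*

*Proof.* The function $S_\nu(-r^2/4)$ is $\cos r$ or the Bessel function $J_0(r)$, so $S_\nu'$ has negative zeros. Let $w_0$ be the largest one. Then $S_\nu'>0$ on $(w_0,\infty)$. Comparing coefficients gives

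$$S_\nu''(w)=\int_0^1t^\nu S_\nu'(tw)\,dt,$$

which is positive for $w\ge w_0$. By the differential equation, $S_\nu(w_0)=w_0S_\nu''(w_0)<0$.

By (4), the derivative of $B\mapsto P_\nu(B,w_0/B)$ is $\rho_\nu S_\nu(w_0)<0$. By dominated convergence, its limit as $B\to\infty$ is $1$. Hence $P_\nu(B,w_0/B)>1$ for every $B$.

By (3) and (4), the map $w\mapsto P_\nu(B,w/B)$ has negative derivative on $(w_0,\infty)$ and tends to $0$ at infinity. The implicit function theorem completes the proof. ∎

**Lemma 2.** *Near a point where $S_\kappa'(w)>0$, solve $P_\kappa(B,w/B)=a$ for $w$ and put $\varphi_\kappa(B,a)=S_\kappa(w)$. Then*

$$\partial_a\varphi_\kappa=-\frac1{\rho_\kappa}<0,\qquad\partial_a^2\varphi_\kappa=\frac{(\partial_a\varphi_\kappa)^2}{B\,S_\kappa'(w)},\qquad\partial_B\varphi_\kappa=S_\kappa(w)+\frac{wS_\kappa'(w)}B.\tag{5}$$

*Proof.* With $\zeta=w/B$, (4) gives

$$\partial_a\zeta=-\frac1{\rho_\kappa BS_\kappa'},\qquad \partial_B\zeta=\frac{S_\kappa}{BS_\kappa'}.$$

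Differentiate $S_\kappa(B\zeta)$, and use $\partial_\zeta(1/\rho_\kappa)=1/\rho_\kappa$. ∎

Let $\theta$ be uniform on the unit sphere $\mathbb S$ of $\mathbb K^m$, and let $e$ be a unit vector. Then $s=|\langle e,\theta\rangle|^2$ has law $\mathrm{Beta}(\nu,n-\nu)$, with moments $(\nu)_j/(n)_j$. Consequently

$$\mathrm E\,S_\nu(Ws)=S_n(W),\qquad \mathrm E\big[Ws\,S_\nu'(Ws)\big]=WS_n'(W).\tag{6}$$

#### A.2 The functional

Let $\sigma$ be the uniform probability measure on $\mathbb S\times\{1,2\}$. The second copy of the sphere serves only to avoid a degenerate case. A *profile* is a continuous function $a:\mathbb S\times\{1,2\}\to(0,1)$.

Given a profile $a$ and $B>0$, write $w$ for the function $w(B,a(\cdot))$. Call $B$ *admissible* if $\int S_\nu(w)\,d\sigma\ge1$. In that case, define $W\ge0$ and $U_B(a)$ by

$$S_n(W)=\int S_\nu(w)\,d\sigma,\qquad U_B(a)=P_n(B,W/B).\tag{7}$$

Equivalently,

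$$\varphi_n\big(B,U_B(a)\big)=\int\varphi_\nu(B,a)\,d\sigma.\tag{8}$$

Differentiating (8) with (5), and cancelling by (7), gives

$$\partial_BU_B(a)=\frac{\rho_n(B,W/B)}B\Big(WS_n'(W)-\int wS_\nu'(w)\,d\sigma\Big).\tag{9}$$

By Lemma 1 and (4), the construction is *monotone*. If $a\le a'$ and $B$ is admissible for $a'$, then $B$ is admissible for $a$, and $U_B(a)\le U_B(a')$.

**Lemma 3.** *For a constant profile $a$, the admissible set is $[B_a,\infty)$, where $P_\nu(B_a,0)=a$. On this set $U_B(a)$ is nondecreasing, equals $\Psi(a)$ at $B_a$, and tends to $a$ as $B\to\infty$.*

*Proof.* Admissibility means $w\ge0$, that is, $P_\nu(B,0)\ge a$. At $B_a$ we have $w=W=0$, so $U_{B_a}(a)=P_n(B_a,0)=\Psi(a)$.

For $w\ge0$, the quantity $wS_\nu'(w)$ is a convex function of $S_\nu(w)$. Indeed, its slope is $1+wS_\nu''(w)/S_\nu'(w)$. This slope is nondecreasing, because $S_\nu'$ has positive coefficients and so $y\mapsto\log S_\nu'(e^y)$ is convex. By (6), (7) and Jensen's inequality, $WS_n'(W)\ge wS_\nu'(w)$. Thus (9) is nonnegative.

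For the limit, write $w=Bz^2$ and $W=Bx^2$ with $z,x\ge0$. By (3), for each real $h$ and for both values of $\kappa$,

$$P_\kappa\big(B,(\sqrt B-h)^2\big)\longrightarrow\mathrm P[Z_1\le h]\qquad(B\to\infty).\tag{10}$$

Since $P_\nu$ is monotone in its second argument, $\sqrt B-z$ tends to the number $h_a$ defined by $\mathrm P[Z_1\le h_a]=a$.

The standard asymptotics of modified Bessel functions give $\log S_\kappa(r^2)=2r+O(\log r)$ as $r\to\infty$. The equation $S_n(Bx^2)=S_\nu(Bz^2)$ therefore implies $\sqrt B\,(x-z)=O(\log B)$. Hence $\sqrt B-x\to h_a$ as well. Monotonicity and (10) now give $U_B(a)\to a$. ∎

Define

$$U(a)=\min\Big\{\min a,\ \inf_{B\text{ admissible}}U_B(a)\Big\}.$$

Monotonicity and Lemma 3 give

$$\Psi(\min a)\le U(a)\le\Psi(\max a).\tag{11}$$

**Lemma 4.** *The functional $U$ is lower semicontinuous for uniform convergence. If $a$ is not constant and $U(a)<\min a$, then $U(a)=U_B(a)$ for some $B$ at which $W>0$ and*

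$$\int S_\nu'(w)\,|\langle e,\theta\rangle|^2\,d\sigma\le S_n'(W)\qquad\text{for every unit vector }e\in\mathbb K^m.\tag{12}$$

*Proof.* *Compactness.* Suppose that $a_j\to a$ uniformly, that $B_j$ is admissible for $a_j$, and that $U_{B_j}(a_j)\to\ell<\min a$. Choose a constant $c\in(\ell,\min a)$. For large $j$ we have $a_j\ge c$, so

$$B_j\ge B_c,\qquad U_{B_j}(a_j)\ge U_{B_j}(c).$$

Since $U_B(c)\to c>\ell$ as $B\to\infty$, the sequence $B_j$ is bounded. Any limit point $B$ is admissible for $a$ and satisfies $U_B(a)=\ell$. This proves lower semicontinuity. Taking $a_j=a$ shows that the infimum is attained when $U(a)<\min a$.

*The minimiser is interior.* Let $a$ be nonconstant and let $B$ be a minimiser. Suppose $W=0$, so that $\int S_\nu(w)\,d\sigma=1$. Strict convexity gives $wS_\nu'(w)>S_\nu(w)-1$ wherever $w\ne0$. The continuous function $w$ is not identically zero, so

$$\int wS_\nu'(w)\,d\sigma>0.$$

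By (5), slightly larger values of $B$ are admissible. By (9), they decrease $U_B(a)$, which is a contradiction.

Hence $W>0$, and all nearby values of $B$ are admissible. The derivative (9) must vanish:

$$\int wS_\nu'(w)\,d\sigma=WS_n'(W).\tag{13}$$

*The inequality.* Put $s=|\langle e,\theta\rangle|^2$. Convexity of $S_\nu$ on $(w_0,\infty)$ gives, pointwise,

$$(Ws-w)\,S_\nu'(w)\le S_\nu(Ws)-S_\nu(w).$$

By (6) and (7), the right side has integral zero. Together with (13), this yields

$$W\int s\,S_\nu'(w)\,d\sigma\le WS_n'(W).$$

Dividing by $W$ proves (12). ∎

#### A.3 Proof of Proposition 3

For $t\in[0,1]$, let $f_t(x)=\mathrm E f(x+\sqrt{1-t}\,X)$ with $X\sim\mu$. Fix $c\in(0,1)$, and put $c_1=1$, $c_2=c$. To each $t$ and each matrix $G\in\mathbb K^{d\times m}$, associate

$$a_{t,G}(\theta,i)=c_i\,f_t(G\theta),\qquad u(t,G)=U(a_{t,G}).$$

The profile $a_{t,G}$ is never constant, and it depends continuously on $(t,G)$. Hence $u$ is lower semicontinuous, with values in $[0,1]$.

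Regard $\mathbb K^{d\times m}$ as a real Euclidean space of dimension $D_0$, with the Hilbert–Schmidt norm $\|\cdot\|$. Let

$$\mathcal L=\partial_t+\tfrac14\Delta_G.$$

For $t<1$, the function $a_{t,G}(\theta,i)$ is smooth in $(t,G)$. Since $|\theta|=1$,

$$\mathcal La=0,\qquad\nabla_Ga=c_i\,\nabla f_t(G\theta)\,\theta^*.\tag{14}$$

**Claim.** *At each point $(t_0,G_0)$ with $t_0<1$, there is a smooth function $\tilde u\ge u$, defined near that point, such that $\tilde u=u$ and $\mathcal L\tilde u\le0$ at the point.*

If $u=\min a$ at the point, take $\tilde u=a_{t,G}(\theta_0,i_0)$ for a minimising pair $(\theta_0,i_0)$, and use (14).

Otherwise, fix the value $B$ given by Lemma 4 and take $\tilde u=U_B(a_{t,G})$. Since $W>0$, this $B$ remains admissible nearby. Thus $\tilde u$ is smooth and $\tilde u\ge u$. At $(t_0,G_0)$, put

$$V(\theta,i)=c_i\,\partial_a\varphi_\nu(B,a)\,\nabla f_t(G\theta)\in\mathbb K^d,\qquad H=\int V\theta^*\,d\sigma.$$

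Differentiating (8) in $G$ gives $\partial_a\varphi_n\,\nabla_G\tilde u=H$. Applying $\mathcal L$ to (8), and using (5) and (14), gives

$$4B\,\partial_a\varphi_n\;\mathcal L\tilde u=\int\frac{|V|^2}{S_\nu'(w)}\,d\sigma-\frac{\|H\|^2}{S_n'(W)}.\tag{15}$$

Inequality (12), applied to each row of $H$, shows that

$$\int S_\nu'(w)\,|H\theta|^2\,d\sigma\le S_n'(W)\,\|H\|^2.$$

By the Cauchy–Schwarz inequality,

$$\|H\|^4=\Big(\int\operatorname{Re}\langle V,H\theta\rangle\,d\sigma\Big)^2\le S_n'(W)\,\|H\|^2\int\frac{|V|^2}{S_\nu'(w)}\,d\sigma.$$

The right side of (15) is therefore nonnegative. Since $\partial_a\varphi_n<0$, we get $\mathcal L\tilde u\le0$. This proves the claim.

**Comparison.** Let $G'$ have independent columns with law $\mu$, and define

$$v(t,G)=\mathrm E\,\Psi\Big(c\min_{\theta\in\mathbb S}f\big((G+\sqrt{1-t}\,G')\theta\big)\Big).$$

This function is bounded and continuous. For $t<1$ it is smooth, with $\mathcal Lv=0$. By (11), $v(1,\cdot)\le u(1,\cdot)$.

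Let $\omega(t,G)=\|G\|^2+D_0(1-t)$, so that $\mathcal L\omega=-D_0/2$. Suppose that $u<v$ somewhere. For small $\delta>0$, the function $u-v+\delta\omega$ then has a negative infimum on $[0,1]\times\mathbb K^{d\times m}$. It is lower semicontinuous and tends to infinity with $\|G\|$, so the infimum is attained at some $(t_0,G_0)$. Necessarily $t_0<1$.

With $\tilde u$ from the claim, $\tilde u-v+\delta\omega$ has a local minimum at this point. Its Laplacian and its right derivative in $t$ are nonnegative there. Hence

$$0\le\mathcal L(\tilde u-v+\delta\omega)\le-\delta D_0/2,$$

which is impossible. Therefore $v\le u$ everywhere.

At $(t,G)=(0,0)$, the maximum of the profile is $\int f\,d\mu$. By (11),

$$\mathrm E\,\Psi\Big(c\min_{E_m}f\Big)=v(0,0)\le u(0,0)\le\Psi\Big(\int f\,d\mu\Big).$$

Letting $c\uparrow1$ proves Proposition 3. ∎

#### A.4 Conclusion

We may assume $\mu(F)>0$. Let $C\subset F$ be compact and nonempty. Apply Proposition 3 to

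$$f(x)=\varepsilon+(1-2\varepsilon)\min\{1,\ j\operatorname{dist}(x,C)\}.$$

This gives

$$\Psi(1-\varepsilon)\,\mathrm P\big[\operatorname{dist}(E_m,C)\ge1/j\big]\le\Psi\big(\varepsilon+(1-2\varepsilon)(1-\mu(C))\big).$$

Both $E_m$ and $C$ are compact. Letting $j\to\infty$ and then $\varepsilon\to0$, we obtain

$$\mathrm P[E_m\cap F=\emptyset]\le\mathrm P[E_m\cap C=\emptyset]\le\Psi(1-\mu(C)).$$

Inner regularity of $\mu$ gives the inequality of Theorem 1.

Finally, the maximum of $|x_1|^2$ on $E_m$ is $\sum_{i\le m}|(X_i)_1|^2$, which has law $\Gamma_{m\nu}$. This gives equality for $F=\{|x_1|>r\}$. ∎

### B. Proofs of the other results

**Proof of Corollary 1.** Put $\lambda=\log1/p$ in the complex case and $\lambda=b^2/2$ in the real case. For $k\ge1$, the event $\{K\ge k\}$ is $\{M>k/\nu\}$. Theorem 1 gives

$$\mathrm P[K\ge k]\le\mathrm P[\Gamma_k\le\lambda]=\mathrm P[\mathrm{Poisson}(\lambda)\ge k],$$

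with equality for the extremal set. In the real case, the Gaussian tail bound $p\le e^{-b^2/2}$ gives $\lambda\le\log 1/p$. ∎

**Proof of Corollary 2.** Apply Theorem 1 to the union of the lines, with the origin removed. This set has Gaussian measure $p$, and the span of $X_1,\dots,X_m$ is a uniformly random subspace. Sharpness follows from (2). ∎

**Proof of Theorem 2.** We use Strassen's theorem [15, Theorem 11] in the following form. Let $\eta$ and $\lambda$ be probability measures on Polish spaces, let $R$ be a closed subset of their product, and let $\delta\ge0$. Suppose that, for every closed set $C$,

$$\eta(C)\le\lambda\big(\{G:\ (y,G)\in R\text{ for some }y\in C\}\big)+\delta.$$

Then some coupling of $\eta$ and $\lambda$ gives $R$ probability at least $1-\delta$.

Take $\lambda=\mu^{\otimes m}$ and $R=\{(y,G):y\in G\,\mathbb S\}$, which is closed because $\mathbb S$ is compact. By Theorem 1, the hypothesis holds with $\delta$ equal to the stated supremum.

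Now let $\eta=\mu(\cdot\mid F)$. At $r=\mathrm P[\Gamma_\nu>B]$, the derivative $\pi_m'(r)$ is proportional to $B^{(m-1)\nu}$. Hence $\pi_m$ is concave, and $\pi_m(0)=0$. For $r=\min\{\mu(C),p\}$, it follows that

$$\eta(C)-\pi_m(\mu(C))\le\frac rp-\pi_m(r)\le\frac rp\big(1-\pi_m(p)\big)\le1-\pi_m(p).\qquad∎$$

**Proof of Proposition 1.** Let $y=\inf\{y':\mu(g>y')\le p\}$. Then

$$\mu(g>y)\le p\le\mu(g\ge y).$$

By Theorem 1, $E_m$ meets $\{g\ge y\}$ with probability at least $\pi_m(p)$. On that event $q_m\ge y$, so $\mu(g>q_m)\le p$. ∎

**Proof of Proposition 2.** By Corollary 1 and independence, $K_1+\dots+K_N$ is stochastically dominated by a Poisson variable $K^*$ with parameter $N\log1/p$. The ideal estimator is $(1-1/N)^{K^*}$. It is a decreasing function of $K^*$, and its mean is $p$. ∎

**Proof of Theorem 3.** By Theorem 1, independent Gaussian runs succeed with probability at least $\pi_m(p)$.

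For the converse, take $d>m$ and

$$Ax=\langle u,x\rangle,\qquad \Phi(x,y)=|y|/|x|,\qquad \Phi(0,y)=0,$$

with $u$ uniform on the unit sphere. Choose $q$ so that the resulting double cone has measure $p$.

Consider any design and condition on its internal randomness. By Gram–Schmidt, we may assume that it queries orthonormal vectors $e_1,\dots,e_m$. A linearly dependent query can be replaced by a new direction, which only enlarges the span.

Given the first $j$ answers, the component of $u$ orthogonal to $e_1,\dots,e_j$ has a uniformly distributed direction. By induction, $(\langle u,e_1\rangle,\dots,\langle u,e_m\rangle)$ has the law of $m$ fixed coordinates of $u$.

The design succeeds exactly when the sum of their squares exceeds $q^2$. Its success probability, averaged over $u$, is therefore given by (2), and some fixed $u$ does no better. As $d\to\infty$, this probability tends to $\pi_m(p)$. ∎

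## References

[1] S.-K. Au and J. L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. *Probab. Eng. Mech.* 16, 2001.

[2] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.

[3] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70, 1985.

[4] C. Cartis and A. Otemissov. A dimensionality reduction technique for unconstrained global optimization of functions with low effective dimensionality. arXiv:2003.09673.

[5] A. Gessner, O. Kanjilal and P. Hennig. Integrals over Gaussians under linear domain constraints. arXiv:1910.09328.

[6] B. Ghazi, P. Kamath and P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. arXiv:1708.03808.

[7] A. Guyader, N. Hengartner and E. Matzner-Løber. Simulation and estimation of extreme quantiles and extreme probabilities. *Appl. Math. Optim.* 64, 2011.

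[8] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[9] B. Klartag and O. Regev. Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640.

[10] R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27, 1999.

[11] M. Ledoux. Remarks on Gaussian noise stability, Brascamp–Lieb and Slepian inequalities. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, 2014.

[12] E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17, 2015.

[13] I. Murray, R. P. Adams and D. J. C. MacKay. Elliptical slice sampling. *AISTATS*, 2010.

[14] J. Neeman. A multidimensional version of noise stability. *Electron. Commun. Probab.* 19, 2014.

[15] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

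[16] C. Walter. Moving Particles: a parallel optimal Multilevel Splitting method with application in quantiles estimation and meta-model based algorithms. arXiv:1405.2800.

[17] S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12, 1941.
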